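\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A Sharp Threshold for Overshoot in Distributed Averaging with Short Node Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Memoryless averaging with nonnegative weights keeps every node inside the range of the initial data. The two-tap algorithm of Oreshkin, Coates and Rabbat is quadratically faster, but its values can overshoot that range. We ask how gradually its mixing parameter must be raised to prevent this. For the schedule $\alpha_t=(t-a)/(t+a+1)$, in the worst case over symmetric nonnegative weights on $N$ nodes, there is a sharp threshold at $2a=\ln N$. Suppose $2a/\ln N\to\kappa$. If $\kappa>1$, the overshoot tends to zero, uniformly over all iterations. If $\kappa<1$, it is $N^{(1-\kappa+\kappa\ln\kappa)/2+o(1)}$ times the width of the range. We also find the exact cost of vanishing worst-case overshoot at the output of an arbitrary polynomial filter. For fixed accuracy $\varepsilon$ and a spectral gap $N^{-O(1)}\le\Psi=o(1/\ln N)$, the least degree is asymptotic to $\sqrt{\ln N\ln(1/\varepsilon)/(2\Psi)}$. In this regime the two-tap schedule with $\kappa>1$ is within a factor $\sqrt{2\kappa}$ of the optimum, without knowing $\Psi$. The main tool is a convolution theorem: as a function of logarithmic time, continuous-time averaging on any symmetric network is asymptotically a Gaussian smoothing of a function with values in the range of the data.
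\end{abstract}

\begin{IEEEkeywords}
Average consensus, linear prediction, overshoot, maximum principle.
\end{IEEEkeywords}

\section{Introduction}

In the average consensus problem, the nodes of a network compute the mean of their initial values by exchanging messages with their neighbors. The basic iteration $\bx(t+1)=\bW\bx(t)$ takes on the order of $1/\Psi$ steps, where $\Psi$ is the spectral gap of the weight matrix. When the weights are nonnegative, it obeys a maximum principle: no node ever leaves the range of the data. This matters when the values are probabilities or loads, when registers have a fixed range, and when the iteration may be interrupted.

Oreshkin, Coates and Rabbat~\cite{OCR} proved that mixing this update with a two-tap local predictor reduces the asymptotic convergence time to order $1/\sqrt\Psi$, and they found the best constant mixing parameter. They point out that the resulting operator need not be a contraction, and their criterion is accordingly a limiting one. It does not control the transient. On their chain example, data in $[0,1]$ can produce node values of order $\sqrt N$ (Proposition~\ref{prop:chain}).

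A natural remedy is to introduce the predictor gradually. This paper asks how gradual the introduction must be if it is to be safe on every network of a given size. We consider schedules whose mixing parameter behaves like $1-(2a+1)/t$. For symmetric nonnegative weights the answer is a phase transition at $2a=\ln N$. Above it the maximum principle is asymptotically restored, and below it the overshoot is an explicit power of $N$.

\subsection{Related Work}

Two-tap recursions also arise in load balancing~\cite{MGS}, where they can ask a node for more load than it has. Akbari \emph{et al.}~\cite{ABEK} show that this is avoided if each node starts with a reserve of order $\sqrt{N/\Psi}$ times the initial imbalance. Transients of momentum methods in the Euclidean norm are studied in~\cite{MSJ}. Converting Euclidean bounds to bounds on single nodes loses a factor $\sqrt N$, which is the whole range of interest here.

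Our schedule generates Jacobi polynomials, and that idea is not new. Berthier, Bach and Gaillard~\cite{BBG} introduced Jacobi iterations for gossip, with a parameter tuned to the dimension of the network instead of its gap. Berthier and Li~\cite{BL} showed that on lattices they converge to the Euler--Poisson--Darboux equation $u_{tt}+(k/t)u_t=\Delta u$. In $\mathbb R^d$ this equation preserves positivity when $k\ge d-1$~\cite{Wei}. Our threshold says that, for arbitrary networks, $\ln N$ plays the part of $d$.

For general polynomial filters, the best earlier bound known to us comes from the Chebyshev expansion of $\bW^s$ used by Carne~\cite{Car}; see also~\cite{SV}. Truncation at degree $t$ leaves an error of at most $2\sqrt N e^{-t^2/(2s)}$ in the maximum norm. Thus $s$ memoryless steps can be imitated with degree about $\sqrt{s\ln N}$. Theorem~\ref{th:filter} improves the resulting consensus time by a factor $\sqrt2$ and shows that no further improvement is possible.

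The proofs use the sector of analyticity found by Liskevich and Perelmuter~\cite{LP}, and the Mellin transform approach to functions of a generator~\cite{Cow}. Speeding up a Markov chain by tilting its rates, at a cost bounded by entropy production, is an idea from the literature on thermodynamic uncertainty relations~\cite{DS,LGU}. There it gives variance inequalities. We use it to obtain a convolution theorem in the spirit of H\'ajek's~\cite{Haj}.

\subsection{Summary of Contributions}

All results concern a fixed network with symmetric nonnegative weights. We locate the threshold of the schedule and determine the exact exponent of the worst-case overshoot below it. We give an explicit bound on the convergence time. For fixed accuracy and $N^{-O(1)}\le\Psi=o(1/\ln N)$, we determine, with its leading constant, the least degree of a polynomial filter whose worst-case overshoot vanishes.

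\subsection{Paper Organization}

Section~\ref{sec:form} defines the algorithm and its overshoot, and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} treats the chain and the grid. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:end} lists what remains open.

\section{Problem Formulation}
\label{sec:form}

Let $\cW_N$ be the set of symmetric $N\times N$ matrices with nonnegative entries and unit row sums. Let $\lambda_2(\bW)$ be the second largest eigenvalue, let $\bJ=\mathbf 1\mathbf 1^T/N$, and put $\bar\bx=\bJ\bx(0)$.

We use the predictor coefficients $(-1,0,2)$, which belong to the asymptotically optimal family in~\cite{OCR}, and let the mixing parameter depend on time:
\begin{equation}\label{eq:rec}
\bx(t+1)=(1+\alpha_t)\bW\bx(t)-\alpha_t\bx(t-1),\qquad \bx(-1)=\bx(0).
\end{equation}
If no eigenvalue is below $-\lambda_2$, the optimal constant parameter of~\cite{OCR} is $\alpha^\star=\rho^2$, where $\rho=(1-\sqrt{1-\lambda_2^2})/\lambda_2$. We study the schedule
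\begin{equation}\label{eq:sched}
\alpha_t=\frac{t-a}{t+a+1},
\end{equation}
where $a$ is a positive integer. For $t\le a$ the update is a convex combination. After that, the parameter rises from zero towards one.

Comparing coefficients in~\eqref{eq:rec} shows that $\bx(t)=P_t(\bW)\bx(0)$, where
\begin{equation}\label{eq:F}
P_t(1-2y)=F_t(y)\triangleq\sum_{k=0}^t\frac{(t+k)!}{(t-k)!}\,\frac{a!\,(-y)^k}{k!\,(a+k)!}={}_2F_1(-t,t+1;a+1;y).
\end{equation}
Since $P_t(1)=1$, the network average is preserved. Define the worst-case amplification
\begin{equation}
H(N,a)\triangleq\sup_{\bW\in\cW_N}\ \sup_{t\ge0}\ \|P_t(\bW)\|_\infty,
\end{equation}
where $\|\cdot\|_\infty$ is the largest absolute row sum. The rows of $P_t(\bW)$ sum to one. Hence, for data in $[0,1]$, the worst-case distance of a node value from $[0,1]$ is exactly $(H-1)/2$. We call this the \emph{overshoot}.

Disconnected networks are included in $\cW_N$ for convenience. They do not change the supremum, because $\bW$ is a limit of the positive matrices $(1-\eta)\bW+\eta\bJ$.

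\section{Main Results}
\label{sec:main}

We first state the threshold, then bound the convergence time of the schedule, and finally compare it with filters of unlimited memory.

\subsection{Overshoot Threshold}

\begin{theorem}[Sharp threshold]\label{th:main}
\leavevmode
\begin{itemize}
\item[(a)] For every $\kappa>1$ and $\delta>0$ there is $a_0$ such that $H(N,a)\le1+\delta$ whenever $a\ge\max\{a_0,\frac\kappa2\ln N\}$.
\item[(b)] If $N\to\infty$ and $2a/\ln N\to\kappa\in[0,1]$, then, with $0\ln0=0$,
\[
H(N,a)=N^{(1-\kappa+\kappa\ln\kappa)/2+o(1)}.
\]
\end{itemize}
\end{theorem}

Part (a) assumes nothing about degrees, geometry or the spectral gap. The nodes need only a common upper bound on $\ln N$. The conclusion is stronger than boundedness: in every row of every $P_t(\bW)$, the negative entries have total mass at most $\delta/2$. The proof is by compactness and gives no explicit $a_0$.

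Part (b) is a worst-case statement. Its lower bound comes from layered networks of exponential growth with small edge weights. A particular topology may tolerate a smaller $a$.

\subsection{Convergence Time Analysis}

\begin{theorem}[Convergence time]\label{th:time}
Let $\bW\in\cW_N$ satisfy $\lambda_2(\bW)\le1-\Psi$ with $\Psi>0$. Let $0<\varepsilon<1$ and $a\ge8+4\ln(1/\varepsilon)$. Then $\|\bx(t)-\bar\bx\|_2\le\varepsilon\|\bx(0)-\bar\bx\|_2$ for all
\[
t\ge\max\left\{a,\ \sqrt{2(a+6)\ln(1/\varepsilon)/\Psi}\right\}.
\]
\end{theorem}

The schedule does not involve $\Psi$, so no eigenvalue has to be estimated. In exchange, the target accuracy enters the choice of $a$.

For accuracy $\varepsilon$ in the maximum norm, apply the theorem with $\varepsilon/\sqrt N$ and $a=\lceil8+2\ln N+4\ln(1/\varepsilon)\rceil$. This value is above the threshold. The time is $O(\ln(N/\varepsilon)/\sqrt\Psi)$, the same order as the usual guarantee for Chebyshev acceleration with a known gap.

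\subsection{Optimal Polynomial Filters}

Fix $\varepsilon\in(0,1)$ and a sequence $\Psi=\Psi(N)$. Call a sequence of real polynomials $Q_N$ \emph{admissible} if, for large $N$, $Q_N(1)=1$ and $|Q_N|\le\varepsilon$ on $[-1,1-\Psi]$, and if
\[
\sup_{\bW\in\cW_N}\|Q_N(\bW)\|_\infty\to1 .
\]
Only the output of the filter is constrained here, and any amount of memory may be used to compute it.

\begin{theorem}[Optimal degree]\label{th:filter}
Suppose that $\Psi\ln N\to0$ and that $\Psi\ge N^{-K}$ for some constant $K$. Put
\[
t_\star=\sqrt{\frac{\ln N\,\ln(1/\varepsilon)}{2\Psi}} .
\]
Every admissible sequence has degree at least $(1-o(1))t_\star$, and some admissible sequence has degree $(1+o(1))t_\star$.
\end{theorem}

Without the overshoot condition, degree $O(1/\sqrt\Psi)$ suffices. Vanishing overshoot therefore costs a factor of exact order $\sqrt{\ln N}$. Under the same assumptions, the schedule with $2a\sim\kappa\ln N$ and $\kappa>1$ needs at most $(\sqrt{2\kappa}+o(1))t_\star$ iterations. It uses two taps and controls every intermediate value.

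\section{Examples and Discussion}
\label{sec:ex}

The examples are analytical. The first shows that overshoot occurs already for the constant parameter on a standard topology. Its mechanism is the maximum-norm instability of dispersive difference schemes~\cite{Tho}.

\begin{proposition}\label{prop:chain}
On the $N$-node chain with Metropolis--Hastings weights, recursion~\eqref{eq:rec} with $\alpha_t=\alpha^\star$ amplifies the maximum norm of some initial vector by $\Omega(\sqrt N)$ at time $t=\lfloor N/3\rfloor$.
\end{proposition}

\begin{IEEEproof}
All edge weights equal $1/3$ and $1-\rho=O(1/N)$, so $\rho^t$ is bounded below. At time $t$ the middle node has not felt the ends of the chain. Solving the recursion shows that its row consists of the Fourier coefficients of
\[
f(\phi)=\rho^t\,\frac{\sin((t+1)\omega)-\rho\sin(t\omega)}{\sin\omega},\qquad \lambda_2\cos\omega=\tfrac13+\tfrac23\cos\phi .
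\]
Near $\phi=\pi$, both $\sin\omega$ and $|\omega''(\phi)|$ are bounded below. Multiply $f$ by a fixed smooth cutoff supported there. This increases the $\ell_1$ norm of the coefficients by at most a constant factor. By van der Corput's lemma, the product has Fourier coefficients $O(t^{-1/2})$ and $L^2$ norm bounded below. Parseval's identity then forces the $\ell_1$ norm to be $\Omega(\sqrt t)$.
\end{IEEEproof}

The chain has $\Psi=\Theta(N^{-2})$ and the two-dimensional grid has $\Psi=\Theta(N^{-1})$. With $a=\lceil\ln N\rceil$ and fixed $\varepsilon$, the schedule takes $O(N\sqrt{\ln N})$ and $O(\sqrt{N\ln N})$ iterations, respectively, with overshoot $o(1)$. At fixed accuracy, the gains $N$ and $\sqrt N$ found in~\cite{OCR} thus survive up to a factor $\sqrt{\ln N}$.

\section{Proofs of Main Results and Discussion}
\label{sec:proofs}

The threshold comes from comparing two variances in logarithmic time. Memoryless averaging contains a Gaussian smoothing of variance about $2/\ln N$, and the schedule undoes a Gaussian smoothing of variance $1/a$. Positivity survives when the first is larger.

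A \emph{Laplacian} is a real symmetric matrix with zero row sums and nonpositive off-diagonal entries. We write $\gamma_v(z)=(2\pi v)^{-1/2}e^{-z^2/(2v)}$ for $z\in\mathbb C$, and $C$ denotes constants. We fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$.

Both lower bounds use \emph{layered networks}. Layer $k$ has $n_k$ nodes, and each of them is joined to each node of layer $k+1$ with weight $D_k/(n_kn_{k+1})$. On vectors that are constant on layers, the Laplacian acts by
\begin{equation}\label{eq:layer}
(\bA g)_k=\big[D_k(g_k-g_{k+1})+D_{k-1}(g_k-g_{k-1})\big]/n_k,
\end{equation}
with one term absent at each end. Isolated nodes are added to bring the total to $N$.

\subsection{Memoryless Averaging at Complex Times}

We use the following theorem of~\cite{LP}. If $\bA$ is a Laplacian, $\tau\ge0$, $0<|\theta|<\pi/2$ and $1/p=(1-\cos\theta)/2$, then
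\begin{equation}\label{eq:LP}
\|\exp(-\tau e^{\ii\theta}\bA)\bx\|_p\le\|\bx\|_p\qquad(\bx\in\mathbb C^N).
\end{equation}
Since $\|\bx\|_\infty\le\|\bx\|_p\le N^{1/p}\|\bx\|_\infty$, it follows that
\begin{equation}\label{eq:sector}
\|\exp(-\tau e^{\ii\theta}\bA)\|_\infty\le N^{(1-\cos\theta)/2}\qquad(|\theta|<\pi/2).
\end{equation}
This exponent cannot be improved.

\begin{lemma}\label{lem:sharp}
For fixed $\theta\in(0,\pi/2)$ there are $N\times N$ Laplacians $\bA$ and times $T$ with $\|\exp(-Te^{\ii\theta}\bA)\|_\infty\ge N^{(1-\cos\theta)/2-o(1)}$.
\end{lemma}

\begin{IEEEproof}
Take layers $k=0,\dots,m^2$ at positions $y=k/m$, with $n_k=\lceil m^2e^{k/m}\rceil$ and $D_k=m^4e^{(k+1/2)/m}$. The largest integer $m$ that uses at most $N$ nodes satisfies $m\sim\ln N$. For a smooth function $g(y)$, Taylor expansion of~\eqref{eq:layer} at an interior layer gives $-\bA g=g''+g'$, up to $O(m^{-2})$ times the local size of the first four derivatives of $g$.

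Put $\sigma=m^{2/3}$, $T=m-4\sigma$ and $\zeta=(e^{-\ii\theta}-1)/2$, so that $\re\zeta=-1/p$. For $0\le\tau\le T$ let
\[
g_\tau(y)=\exp\big(\zeta y-\tfrac{\ii}{2}\tau\sin\theta\big)\,\chi\big((y+\tau-m+2\sigma)/\sigma\big).
\]
This function is supported in $[\sigma,m-\sigma]$. We have $e^{\ii\theta}(2\zeta+1)=1$ and $e^{\ii\theta}(\zeta^2+\zeta)=-\frac{\ii}{2}\sin\theta$. Hence $\partial_\tau g_\tau+e^{\ii\theta}\bA g_\tau$ is $O(\sigma^{-2}e^{-y/p})$, and it vanishes outside $O(\sigma m)$ layers.

Let $B=(\sigma m^3)^{1/p}$. Summing over nodes, $\|g_\tau\|_p=\Theta(B)$, and the residual has norm $O(B\sigma^{-2})$. Duhamel's formula and~\eqref{eq:LP} give
\[
\|\exp(-Te^{\ii\theta}\bA)g_0-g_T\|_p=O(BT\sigma^{-2})=o(B).
\]
The support of $g_T$ lies in $y\le3\sigma$ and contains $e^{o(m)}$ nodes. So some entry of $\exp(-Te^{\ii\theta}\bA)g_0$ has modulus at least $e^{-o(m)}$. Since $\|g_0\|_\infty\le e^{-m/p+o(m)}$, the lemma follows.
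\end{IEEEproof}

\subsection{Gaussian Smoothing in Time}

\begin{theorem}[Convolution theorem]\label{th:conv}
Fix $0<v<\kappa$. Consider a sequence of real numbers $a\to\infty$. For each, let $\bA$ be an $N\times N$ Laplacian with $\ln N\le2a/\kappa$, let $\bx\in[0,1]^N$, and let $i_0$ be a node. Put
\[
G_a(z)=\big(\exp(-e^{z/\sqrt a}\bA)\,\bx\big)_{i_0}.
\]
Then there is a measurable $\varphi:\mathbb R\to[0,1]$ such that, along a subsequence,
\[
G_a(z)\to G(z)\triangleq\int\varphi(w)\gamma_v(z-w)\,dw
\]
locally uniformly in $\mathbb C$.
\end{theorem}

The proof realizes a change of time as a change of jump rates. The following function is chosen to do this without losing a constant. Write $\Phi(x)=e^x-1-x$.

\begin{lemma}\label{lem:c}
Let $c(\ell)=b-(1-b)b^2/3$, where $b=\tanh(\ell/2)$. Then $c$ is Lipschitz, $|c|\le2$, and
\begin{equation}\label{eq:c}
e^\ell c(\ell)-c(-\ell)=e^\ell-1,\qquad c(\ell)^2\le\tfrac12\Phi(-\ell).
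\end{equation}
\end{lemma}

\begin{IEEEproof}
The first two claims are clear, and the identity follows from $e^\ell=(1+b)/(1-b)$. Both sides of the inequality vanish at $b=0$. Their derivatives in $b$ are $2b/(1+b)$ times, respectively,
\[
1+\tfrac59b^2+b^3-\tfrac29b^4+\tfrac13b^5\qquad\text{and}\qquad(1-b^2)^{-1}.
\]
Since $b^3\le\frac49b^2+\frac9{16}b^4$ and $b^5\le b^4$, the first expression is at most $1+b^2+b^4$, and hence at most the second. Integrating from $0$ proves the inequality for both signs of $b$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}]
Let $w_{ij}=-A_{ij}$ for $i\ne j$. Sums over $i,j$ run over ordered pairs of distinct nodes. Put
\[
p(0)=(1-1/a)\mathbf e_{i_0}+\mathbf 1/(aN),\qquad p(\tau)=e^{-\tau\bA}p(0).
\]
These are strictly positive probability vectors. Fix $u\in\mathbb R$ and let $1+\eta=e^{u/\sqrt a}$. We may assume $|\eta|\le1/4$. With $q(\tau)=p((1+\eta)\tau)$, symmetry gives $G_a(u)=q(1)^T\bx+O(1/a)$.

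\emph{Step 1: a tilt that is linear in $\eta$.}
Write $c^p_{ij}=c(\ln(p_i/p_j))$, a function of $\tau$, and define $c^q_{ij}$ likewise. Consider two Markov chains on the time interval $[0,1]$, both started from $p(0)$. The law $\mathbb Q$ has jump rates $w_{ij}(1+\eta c^q_{ij})$, and the law $\bP_\eta$ has rates $w_{ij}(1+\eta c^p_{ij})$. By~\eqref{eq:c}, $q_ic^q_{ij}-q_jc^q_{ji}=q_i-q_j$. The forward equation then shows that $\mathbb Q$ has marginals $q(\tau)$. We claim that $\mathbb Q$ is close to $\bP_\eta$.

The entropy $-\sum_iq_i\ln q_i$ lies in $[0,\ln N]$ and has derivative $(1+\eta)\sum_{i,j}q_iw_{ij}\Phi(\ln(q_j/q_i))$. So~\eqref{eq:c} gives
\[
\int_0^1\sum_{i,j}q_iw_{ij}(c^q_{ij})^2\,d\tau\le\ln N .
\]
Let $h_i=\ln(q_i/p_i)$. Differentiating the relative entropy gives
\[
\frac{d}{d\tau}\sum_iq_ih_i=\sum_{i,j}q_iw_{ij}\big[\eta c^q_{ij}(h_j-h_i)-\Phi(h_j-h_i)\big].
\]
For $y\ge-1$ we have $\sup_x(xy-\Phi(x))=(1+y)\ln(1+y)-y\le y^2$. Taking $y=2\eta c^q_{ij}$ bounds the bracket by $2\eta^2(c^q_{ij})^2-\frac12\Phi(h_j-h_i)$. The relative entropy starts at zero and is nonnegative, so
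\[
\mathcal D\triangleq\int_0^1\sum_{i,j}q_iw_{ij}\Phi(h_j-h_i)\,d\tau\le4\eta^2\ln N .
\]
Also $(c^q_{ij}-c^p_{ij})^2\le C\min\{1,(h_j-h_i)^2\}\le C\Phi(h_j-h_i)$. Jump rates $r$ and $r'$ contribute $r\ln(r/r')-r+r'\le(r-r')^2/r'$ per unit time to the relative entropy of two path laws. Therefore
\[
\mathrm{KL}(\mathbb Q\,\|\,\bP_\eta)\le2\eta^2\int_0^1\sum_{i,j}q_iw_{ij}(c^q_{ij}-c^p_{ij})^2\,d\tau\le C\eta^2\mathcal D\le C\eta^4\ln N\to0 .
\]

From now on the chain $X$ has law $\bP_0$. By Pinsker's inequality,
\begin{equation}\label{eq:tilt}
G_a(u)=\E\big[x_{X(1)}M_\eta(1)\big]+o(1),
\end{equation}
where $M_\eta$ is the likelihood ratio martingale of $\bP_\eta$ with respect to $\bP_0$. Let $V(\tau)$ be the sum of $(c^p_{ij})^2$ over the jumps $i\to j$ up to time $\tau$. Let $Z(\tau)$ be the sum of $c^p_{ij}$ over these jumps, minus $\int_0^\tau\sum_jw_{Xj}c^p_{Xj}$. Expanding $\ln(1+\eta c)$ gives
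\begin{equation}\label{eq:M}
\ln M_\eta=\eta Z-\tfrac12\eta^2V+O(|\eta|^3V).
\end{equation}
Neither $Z$ nor $V$ depends on $\eta$.

\emph{Step 2: the quadratic variation.}
For $0<\lambda<1$ put $\psi(\ell)=\ell+\lambda^{-1}\ln(1-\lambda+\lambda e^{-\ell})$. Let $S(\tau)$ be the sum of $\psi(\ln(p_i/p_j))$ over the jumps up to time $\tau$. The functions
\[
m_j(\tau)=\E\big[p_{X(0)}(0)^{-\lambda}e^{\lambda S(\tau)};\,X(\tau)=j\big]
\]
solve the linear system $\dot m_j=\sum_iw_{ij}(m_ie^{\lambda\psi(\ln(p_i/p_j))}-m_j)$. So do the functions $p_j^{1-\lambda}$, because
\[
p_i^{1-\lambda}e^{\lambda\psi(\ln(p_i/p_j))}=p_j^{-\lambda}\big((1-\lambda)p_i+\lambda p_j\big).
\]
The initial values agree. Hence $\E e^{\lambda S(1)}\le\sum_jp_j(1)^{1-\lambda}\le N^\lambda$. For fixed $\lambda$, it follows that $S(1)\le\ln N+\sqrt a$ with probability tending to one.

Now $\psi(0)=\psi'(0)=0$ and $\psi''(\ell)=(1-\lambda)e^{-\ell}(1-\lambda+\lambda e^{-\ell})^{-2}$. Fix $\beta\in(v/\kappa,1)$. For small $\lambda$ we get $\psi(\ell)\ge\beta\Phi(-\ell)$ for all $\ell\ge-3$. For $\ell<-3$, convexity gives $\psi(\ell)\ge\beta\Phi(3)\ge8\beta$. By Lemma~\ref{lem:c}, $\psi\ge2\beta c^2$ everywhere. Thus, with probability tending to one,
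\begin{equation}\label{eq:V}
V(1)\le(\ln N+\sqrt a)/(2\beta)\le a/v-4 .
\end{equation}

\emph{Step 3: completion to a Gaussian.}
Stop when $V$ first exceeds $a/v-4$, or at time $1$, and mark stopped values with a star. Then $V^*\le a/v$. With an independent standard normal variable $\Xi$, put
\[
Y=Z^*/\sqrt a+\Xi\sqrt{1/v-V^*/a}.
\]
By~\eqref{eq:M}, uniformly over paths and over bounded real $u'$,
\begin{equation}\label{eq:Y}
\E\big[e^{u'Y-u'^2/(2v)}\,\big|\,X\big]=(1+o(1))\,M^*_{u'/\sqrt a}.
\end{equation}
The stopped martingale has mean one, so $\E e^{u'Y}\to e^{u'^2/(2v)}$. Hence $Y$ converges in law to a centered normal variable of variance $1/v$. Moreover, $e^{u'Y}$ and $M^*_\eta$ are bounded in $L^2$.

On the event~\eqref{eq:V} we have $M_\eta(1)=M^*_\eta$. Both variables have mean one, so their integrals over the complement are equal, and these tend to zero by the $L^2$ bound. Combining~\eqref{eq:tilt} and~\eqref{eq:Y}, with $u'=\eta\sqrt a\to u$, gives
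\[
G_a(u)=\E\big[x_{X(1)}e^{uY-u^2/(2v)}\big]+o(1).
\]
The pair $(x_{X(1)},Y)$ does not depend on $u$. Pass to a subsequence along which it converges in law to some $(x_\infty,Y_\infty)$, and put $\varphi(w)=\E[x_\infty\mid vY_\infty=w]\in[0,1]$. The density of $vY_\infty$ is $\gamma_v$, and $e^{uw/v-u^2/(2v)}\gamma_v(w)=\gamma_v(u-w)$. So $G_a(u)\to G(u)$ for every real $u$.

Finally, \eqref{eq:sector} gives
\begin{equation}\label{eq:Gbound}
|G_a(z)|\le e^{(\im z)^2/(2\kappa)}\qquad(|\im z|<\tfrac\pi2\sqrt a).
\end{equation}
Vitali's theorem extends the convergence to $\mathbb C$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}: Sharp Threshold}

For $t\le a$ we have $P_t(\bW)\in\cW_N$. For larger $t$ we write $F_t$ as a superposition of exponentials with complex times. Let $\theta_k=\arctan(k/\sqrt a)$ for $k\in\mathbb Z$, and use the Fourier transform $\hat K(\eta)=\int K(u)e^{-\ii u\eta}du$.

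\begin{lemma}\label{lem:rep}
For $t\ge a$ there are $s>0$ and $K_k\in L^1(\mathbb R)$ such that
\begin{equation}\label{eq:rep}
F_t(y)=\sum_{k\in\mathbb Z}\int K_k(u)\exp\big(-sy\,e^{u/\sqrt a+\ii\theta_k}\big)\,du\qquad(0\le y\le1),
\end{equation}
and $\|K_k\|_1\le C(1+|k|)\cos^a\theta_k$ with an absolute constant $C$. For fixed $k$, as $a\to\infty$ and uniformly in $t$, $K_k$ converges in $L^1$ to the function $K_k^\infty$ with Fourier transform $\chi(\eta-k)e^{\eta^2/2-k\eta}$.
\end{lemma}

\begin{IEEEproof}
For $\re\sigma>0$,
\[
\mathcal M(\sigma)\triangleq\int_0^1F_t(y)y^{\sigma-1}dy=\frac{a!\prod_{j=a+1}^t(j-\sigma)}{\prod_{j=0}^t(j+\sigma)} .
\]
Indeed, both sides are rational, vanish at infinity, and by~\eqref{eq:F} have the same simple poles and residues. Since $\mathcal M(\sigma)=O(|\sigma|^{-2})$, we have $F_t(1)=0$, and Mellin inversion applies on $0<y\le1$. The Weierstrass product for $\Gamma$ gives $\mathcal M(\ii\xi)=\Gamma(\ii\xi)s^{-\ii\xi}r(\xi)$ for some $s>0$, where
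\[
r(\xi)=\prod_{j>a}(1+\ii\epsilon_j\xi/j)\,e^{-\ii\epsilon_j\xi/j},
\]
with $\epsilon_j=-1$ for $j\le t$ and $\epsilon_j=1$ for $j>t$. Moving the inversion contour to the imaginary axis gives, for $0<y\le1$ and $\re z>0$,
\begin{align}
F_t(y)&=\frac12+\frac1{2\pi}\,\mathrm{p.v.}\!\int r(\xi)\Gamma(\ii\xi)(sy)^{-\ii\xi}d\xi,\label{eq:mel1}\\
e^{-syz}&=\frac12+\frac1{2\pi}\,\mathrm{p.v.}\!\int z^{-\ii\xi}\Gamma(\ii\xi)(sy)^{-\ii\xi}d\xi.\label{eq:mel2}
\end{align}

Define $K_k$ by $\hat K_k(\eta)=\chi(\eta-k)\,r(\sqrt a\eta)\,e^{-\theta_k\sqrt a\eta}$. For $z=e^{u/\sqrt a+\ii\theta_k}$ we then have
\[
\int K_k(u)z^{-\ii\xi}du=\chi(\xi/\sqrt a-k)\,r(\xi).
\]
Integrate~\eqref{eq:mel2} against $K_k$ and sum over $k$. Since $\sum_k\hat K_k(0)=1$, the result is~\eqref{eq:mel1}. The truncated principal values are bounded uniformly in $u$, as for the sine integral, and $\mathcal M(\ii\xi)$ is integrable at infinity. This justifies the interchanges and proves~\eqref{eq:rep} for $y>0$. At $y=0$ both sides equal one.

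For the estimates, note that
\[
\frac{r'(\xi)}{r(\xi)}=\sum_{j>a}\frac{\xi}{j(j+\ii\epsilon_j\xi)} .
\]
Hence $|r'/r|\le|\xi|/a$. Also $r(\sqrt a\eta)\to e^{\eta^2/2}$ in $C^1$ on bounded sets, uniformly in $t$. For $\xi\ge0$ the real part of $r'/r$ is $\sum_{j>a}\xi/(j^2+\xi^2)\le\arctan(\xi/a)$. Since $|r|$ is even,
\[
\ln|r(\xi)|\le h(\xi)\triangleq\int_0^\xi\arctan(x/a)\,dx .
\]
At $\xi=k\sqrt a$, the function $h(\xi)-\theta_k\xi$ has value $a\ln\cos\theta_k$ and derivative zero. Its second derivative is at most $1/a$. Therefore $|\hat K_k|\le e^{1/2}\cos^a\theta_k$. Using $\sqrt a|\theta_k|\le|k|$, we also get $|\hat K_k'|\le C(1+|k|)\cos^a\theta_k$. The inequality $\|K\|_1\le C(\|\hat K\|_2+\|\hat K'\|_2)$ now gives both the bound and the convergence.
\end{IEEEproof}

Apply~\eqref{eq:rep} to $(\bI-\bW)/2$, whose spectrum lies in $[0,1]$. By~\eqref{eq:sector},
\begin{equation}\label{eq:sum}
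\|P_t(\bW)\|_\infty\le C\sum_k(1+|k|)\cos^a\theta_k\;N^{(1-\cos\theta_k)/2}.
\end{equation}

\begin{IEEEproof}[Proof of part (a)]
Suppose the claim fails. Then there is a sequence $a\to\infty$ with $\ln N\le2a/\kappa$, together with matrices $\bW$, times $t>a$, vectors $\bx\in[0,1]^N$ and nodes $i_0$, such that $(P_t(\bW)\bx)_{i_0}>1+\delta/2$. Fix $v\in(1,\kappa)$ and apply Theorem~\ref{th:conv} to $\bA=s(\bI-\bW)/2$. By Lemma~\ref{lem:rep},
\[
(P_t(\bW)\bx)_{i_0}=\sum_k\int K_k(u)\,G_a(u+\ii\sqrt a\theta_k)\,du .
\]
Along the subsequence, the $k$th term tends to $\int K_k^\infty(u)G(u+\ii k)\,du$, by~\eqref{eq:Gbound} and the $L^1$ convergence of $K_k$.

Since $1-\cos\theta\le-\ln\cos\theta$, the $k$th term of~\eqref{eq:sum} is at most
\[
C(1+|k|)(1+k^2/a)^{-a(1-1/\kappa)/2}.
\]
This is nonincreasing in $a$, and summable in $k$ once $a$ is large. So we may pass to the limit in the sum. The limit is $\sum_k\int\varphi(w)f_k(w)\,dw$, where
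\[
f_k(w)=\int K_k^\infty(u)\gamma_v(u+\ii k-w)\,du=\frac1{2\pi}\int\chi(\eta-k)\,e^{-(v-1)\eta^2/2+\ii w\eta}\,d\eta .
\]
The first expression gives $\|f_k\|_1\le C(1+|k|)e^{-k^2(1-1/v)/2}$, so $\sum_kf_k$ converges in $L^1$. The second shows that the sum is $\gamma_{v-1}$. Hence
\[
(P_t(\bW)\bx)_{i_0}\to\int\varphi\,\gamma_{v-1}\le1,
\]
a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (b)]
For $0\le\kappa\le1$,
\begin{equation}\label{eq:exp}
\sup_{0<x<1}\tfrac12(\kappa\ln x+1-x)=\tfrac12(1-\kappa+\kappa\ln\kappa).
\end{equation}
We have $\sum_k(1+|k|)\cos^3\theta_k=O(a)$. So~\eqref{eq:sum} gives $H\le Ca\sup_{0<x<1}x^{a-3}N^{(1-x)/2}$, which is the upper bound for $\kappa>0$. For $\kappa=0$ we use $H\le\sqrt N$. This holds because $|F_t|\le1$ on $[0,1]$, by~\eqref{eq:sonin} below.

For the lower bound, let $\bA$ be any $N\times N$ Laplacian and let $\tau>0$. For large $t$ the matrix $\bW=\bI-2\tau\bA/t^2$ lies in $\cW_N$. By~\eqref{eq:F}, as $t\to\infty$,
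\[
P_t(\bW)\to j(\tau\bA),\qquad j(y)=\sum_{k\ge0}\frac{a!\,(-y)^k}{k!\,(a+k)!}.
\]
Hence $\|j(\tau\bA)\|_\infty\le H$ for all $\tau$. For $z=Te^{\ii\theta}$ with $0<\theta<\pi/2$, termwise integration gives
\[
e^{-z\bA}=\frac1{a!}\int_0^\infty j(\tau\bA)\,(\tau/z)^{a+1}e^{-\tau/z}\,\frac{d\tau}\tau .
\]
The weight has total variation $(\cos\theta)^{-a-1}$. By Lemma~\ref{lem:sharp}, $H\ge(\cos\theta)^{a+1}N^{(1-\cos\theta)/2-o(1)}$ for each fixed $\theta$. Now apply~\eqref{eq:exp} with $x=\cos\theta$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:time}: Convergence Time}

\begin{IEEEproof}
Let $F=F_t$ and $T=t(t+1)$. The hypergeometric equation reads
\[
y(1-y)F''+(a+1-2y)F'+TF=0.
\]
Following Sonin's method~\cite[Ch.~7]{Sze}, put $\mathcal E=F^2+y(1-y)F'^2/T$. For all $a,t\ge1$,
\begin{equation}\label{eq:sonin}
\mathcal E(0)=1,\qquad\mathcal E'=-(2a+1-2y)F'^2/T\le0\quad\text{on }[0,1].
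\end{equation}

For $t\ge a$, Euler's transformation shows that $F$ is a constant times $(1-y)^a$ times the Jacobi polynomial $P^{(a,a)}_{t-a}(1-2y)$. So all its zeros lie in $(0,1]$. Up to the first zero, $R=-F'/F$ therefore increases from $T/(a+1)$ to infinity. Since $F''/F=R^2-R'\le R^2$, the differential equation gives $(a-1)R\le T+yR^2$. Thus $R$ cannot reach $2T/(a-1)$ before $y^*=(a-1)^2/(4T)$.

Let $y_0=\min\{\Psi/2,y^*\}$. On $[0,y_0]$ we have $T/(a+1)\le R\le2T/(a-1)$, so
\[
\mathcal E(y_0)\le e^{-2Ty_0/(a+1)}\Big(1+\frac{4Ty_0}{(a-1)^2}\Big)\le e^{-2Ty_0/(a+6)}.
\]
The last step uses $a\ge9$. By~\eqref{eq:sonin}, $|F|\le e^{-Ty_0/(a+6)}$ on $[\Psi/2,1]$. The hypotheses give $T\Psi/2\ge(a+6)\ln(1/\varepsilon)$ and $Ty^*\ge(a+6)(a-8)/4\ge(a+6)\ln(1/\varepsilon)$. Hence $|P_t|\le\varepsilon$ on $[-1,1-\Psi]$, and the spectral theorem finishes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:filter}: Optimal Degree}

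Both directions use a standard truncation argument.

\begin{lemma}\label{lem:trunc}
Let $E$ be entire and real on $\mathbb R$, with $E(0)=1$. Suppose that $|E(w^2/2)|\le N^{C}e^{t|\im w|}$ for $|w|\le3$, where $t/\ln N\to\infty$. Then there is a real polynomial $Q$ of degree at most $(1+o(1))t$ with $Q(1)=1$ and $|Q(\lambda)-E(1-\lambda)|=O(1/N)$ on $[-1,1]$. In particular, $\|Q(\bW)-E(\bI-\bW)\|_\infty=O(N^{-1/2})$ on $\cW_N$.
\end{lemma}

\begin{IEEEproof}
We have $1-\cos\phi=w^2/2$ with $w=2\sin(\phi/2)$. Let $r=\max\{\sqrt{\ln N/t},\,1/\ln N\}$, which tends to zero. Shifting the contour to $|\im\phi|=r$ bounds the $k$th Fourier coefficient of $E(1-\cos\phi)$ by $N^C\exp(2t\sinh(r/2)-r|k|)$. Truncate at degree
\[
\big(2t\sinh(r/2)+(C+2)\ln N\big)/r=(1+o(1))t,
\]
and adjust the constant term. The error is $O(N^{-2}/r)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound]
Fix $\kappa>1$, and put $a=\frac\kappa2\ln N$ and $s=\kappa\ln(1/\varepsilon)/\Psi$. We use a response of Kaiser--Bessel type~\cite{KS}:
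\begin{equation}\label{eq:kaiser}
E(\mu)=\frac{I_0\big(\sqrt{a^2-2as\mu}\big)}{I_0(a)}=\frac1{2\pi I_0(a)}\int_{-\pi}^{\pi}e^{a\cos\theta}\exp(-s\mu e^{\ii\theta})\,d\theta .
\end{equation}
The identity follows by taking the constant term of $\exp(Bz+a/(2z))$, where $B=a/2-s\mu$. Recall that $I_0(a)\sim e^a/\sqrt{2\pi a}$.

The function $E$ is positive and decreasing on $[0,a/(2s)]$, and $|E|\le1/I_0(a)$ for larger $\mu$. Also $E(\Psi)\to\varepsilon^\kappa$. So $\sup_{\mu\ge\Psi}|E(\mu)|\to\varepsilon^\kappa<\varepsilon$.

Next we show that $\|E(\bI-\bW)\|_\infty\to1$ uniformly on $\cW_N$. The part of the integral with $|\theta|\ge\pi/2$ is $\int e^{Bz+a/(2z)}dz/(\ii z)$ over the left unit semicircle. Deform this path to two segments of the imaginary axis, joined by a left semicircle of radius $1/(1+|B|)$. The exponential has modulus at most $e$ on the new path. For $0\le\mu\le2$, this part of $E$ is therefore $O(\ln(2+a+s))/I_0(a)$. This is $o(N^{-1/2})$ because $\Psi\ge N^{-K}$, so its contribution to the matrix norm is $o(1)$.

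For the other part, take any sequence of $\bW$, $\bx\in[0,1]^N$ and $i_0$. Apply Theorem~\ref{th:conv} to $\bA=s(\bI-\bW)$ with $1<v<\kappa$. Substitute $\theta=y/\sqrt a$. By~\eqref{eq:sector}, the integrand is at most $C\exp(-a(1-1/\kappa)(1-\cos\theta))$, which is dominated by a fixed Gaussian in $y$. So along a subsequence,
\[
(E(\bI-\bW)\bx)_{i_0}\to\int G(\ii y)\gamma_1(y)\,dy=\int\varphi\,\gamma_{v-1}\le1 .
\]
Since the rows of $E(\bI-\bW)$ sum to one, the claim follows.

Finally, $|I_0(z)|\le e^{|\re z|}$ and $|\re\sqrt{a^2+z^2}|\le a+|\re z|$. So Lemma~\ref{lem:trunc} applies with $t=\sqrt{as}=\kappa t_\star$; here $t_\star/\ln N\to\infty$ because $\Psi\ln N\to0$. This gives an admissible sequence of degree at most $(\kappa+o(1))t_\star$. A diagonal choice with $\kappa\downarrow1$ completes the construction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound]
Suppose that, along a subsequence, admissible polynomials $Q$ have degree at most $t=\lfloor(1-\delta)t_\star\rfloor$, where $0<\delta<1$.

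We first reduce to the case $t\le\ln^3N$. If $t$ is larger, put $\sqrt\eta=\ln^2N/t$ and $E(\mu)=Q(1-\eta\mu)$. Every point of $[-1,1]$ is an eigenvalue of a member of $\cW_N$, so $|Q|\le2$ there. Bernstein's growth inequality gives $|Q(\cos\omega)|\le2e^{t|\im\omega|}$. Taking $\omega=2\arcsin(\sqrt\eta\,w/2)$ shows that Lemma~\ref{lem:trunc} applies to $E$, with $(1+o(1))\ln^2N$ in place of $t$. Note that $\bI-\eta(\bI-\bW)\in\cW_N$. We replace $Q$ by the polynomial from the lemma, and $\Psi$ by $\Psi/\eta$.

In either case we now have $Q(1)=1$, $\sup_{\cW_N}\|Q(\bW)\|_\infty\to1$ and $Q(1-\Psi)\le\varepsilon+o(1)$. The degree bound $t$ satisfies $t\le\ln^3N$, $t/\ln N\to\infty$ and
\[
2\Psi t^2\sim(1-\delta)^2\ln N\ln(1/\varepsilon).
\]

Put $\beta=(1-\delta)\ln N/(2t)$ and $\nu=(1+\delta)\Psi/\beta$. Then $\beta\to0$, $\nu=o(\beta)$ and $\nu t\to(1-\delta^2)\ln(1/\varepsilon)$. Take layers $k=0,\dots,t$ with
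\[
n_k=\lceil e^{2\beta k}\ln N\rceil,\qquad D_k=\frac{e^{2\beta k+\beta}\ln N}{2\cosh\beta}.
\]
This uses fewer than $N$ nodes. Since $D_{k-1}+D_k\le n_k$, the matrix $\bW=\bI-\bA$ lies in $\cW_N$.

Define a vector $g$, constant on layers and equal to one on isolated nodes, by $g_0=1$ and
\[
D_k(g_k-g_{k+1})=\Psi\sum_{j\le k}n_jg_j\qquad(0\le k<t).
\]
By~\eqref{eq:layer}, $\bW g=(1-\Psi)g$ on layers $0,\dots,t-1$. Since $\deg Q\le t$, the vector $Q(\bW)g$ equals $Q(1-\Psi)$ on layer $0$.

We claim that $(1-\nu)g_k\le g_{k+1}\le g_k$. If this holds for all smaller indices, then $0<g_j\le(1-\nu)^{j-k}g_k$ for $j\le k$. Summing a geometric series gives, uniformly in $k$,
\[
0\le g_k-g_{k+1}\le\frac{(2+o(1))\Psi g_k}{1-e^{-2\beta}/(1-\nu)}=(1+o(1))\frac\Psi\beta\,g_k\le\nu g_k .
\]
This proves the claim. So all entries of $g$ lie in $[(1-\nu)^t,1]$.

Each row of $Q(\bW)$ sums to one and has negative mass $o(1)$. Therefore
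\[
Q(1-\Psi)\ge(1-\nu)^t-o(1)\to\varepsilon^{1-\delta^2}>\varepsilon,
\]
a contradiction.
\end{IEEEproof}

\section{Concluding Remarks}
\label{sec:end}

For the schedule~\eqref{eq:sched} and symmetric nonnegative weights, the worst-case overshoot passes from a power of $N$ to $o(1)$ at $2a=\ln N$. In the regime of Theorem~\ref{th:filter}, the accompanying slowdown of order $\sqrt{\ln N}$ cannot be avoided by any polynomial filter whose worst-case overshoot vanishes.

Three questions remain open. We have no rate for the decay of the overshoot above the threshold. At the threshold itself we know only that $H=N^{o(1)}$. Finally, the optimal filter of Theorem~\ref{th:filter} controls only its output. For two-tap schedules that must control every iterate, our results place the best convergence time asymptotically between $t_\star$ and $\sqrt2\,t_\star$, and we do not know the exact constant.

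\end{document}
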